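# The Price of Randomized Response in Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Response (RR) is the basic tool for releasing a label under local differential privacy (DP). Ghazi et al. (2021) proved that RR on a well-chosen set of labels, called RRWithPrior, is an optimal $\varepsilon$-DP randomizer for the 0–1 loss under every prior. We determine how far this optimality extends to other losses, for pure DP and finite label and output sets.

For every $\varepsilon$, we find the least budget $\varepsilon^*$ at which RR on suitable bins matches the best $\varepsilon$-DP randomizer for all priors and losses. It equals $2\varepsilon-O(\varepsilon^2)$ for small $\varepsilon$ and $\varepsilon+\ln\varepsilon+O(1/\varepsilon)$ for large $\varepsilon$. The lower bound holds even if the budget is split among adaptive RR queries to the label. The matching upper bound reproduces any $\varepsilon$-DP randomizer exactly from shared randomness and one RR query.

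At equal budgets, RR keeps a $1-1/e$ fraction of the optimal accuracy and incurs at most $\varepsilon+3$ times the optimal nonnegative loss. Both factors are asymptotically tight as $\varepsilon\to\infty$. Finally, RR is exactly optimal whenever the loss has no *odd cycle*, a condition that covers hierarchical labels.

## 1 Introduction

In many learning tasks the features are public and only the labels are sensitive. A simple way to protect the labels is to pass each one through a differentially private randomizer and train on the results. The oldest such randomizer is *Randomized Response* (RR) [19], which reports either the true value or a uniformly random one.

Ghazi et al. [8] showed how to tune RR to a prior. Their RRWithPrior keeps the $k$ most likely labels, for a suitable $k$, and runs RR on them. No $\varepsilon$-DP randomizer returns the true label more often [8, Theorem 3]. A similar result holds for scalar regression, where it is optimal to group the labels into bins and run RR on the bins [9]. Further RR-type randomizers have since been proposed (see [13]).

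These theorems suggest that one never needs more than good bins followed by RR. We show that this is false for general losses, and we determine the worst case exactly (Theorem 2). To match every $\varepsilon$-DP randomizer, RR needs precisely the budget $\varepsilon^*$ given by
$$e^{\varepsilon^*}-1=g(\varepsilon)\,(e^\varepsilon-1),\qquad \max\{2,\varepsilon\}\le g(\varepsilon)\le\min\{\varepsilon+3,\ e^\varepsilon+1\},$$
for an explicit function $g$. For example, matching an $8$-DP randomizer can require a budget above $10$. The extremal example is close to the setting of [8]: each example has a *set* of correct labels, and the goal is to release one of them.

Our upper bound is a simulation, and it builds on work on compressing private randomizers. Rejection sampling was used for this purpose in [2, 6], at the cost of discarding reports or of approximating the output distribution. Shah et al. [17] select among publicly sampled candidates, an idea we borrow. Their general scheme is approximate and $2\varepsilon$-DP. Liu et al. [14] simulate exactly with privacy $2\alpha\varepsilon$, for a parameter $\alpha>1$. On finite sets, our simulation is exact, its budget $\varepsilon^*$ never exceeds $2\varepsilon$, and $\varepsilon^*/\varepsilon\to1$ as $\varepsilon\to\infty$. For two labels it is known that no overhead is needed [11].

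### 1.1 Applications to the Optimality of RRWithPrior

We obtain the following limits and extensions of the optimality theorem of [8].

- **Equal budgets.** The loss of RR can be $(1-o(1))\varepsilon$ times the optimum, and its accuracy can be a $1-1/e+o(1)$ fraction of the optimum, as $\varepsilon\to\infty$. These are the worst cases (Theorem 6).
- **Few labels.** With $K$ labels, the factor $g(\varepsilon)$ becomes $(1+o(1))\min\{\varepsilon,\ln K\}$ as this minimum grows (Theorem 7).
- **Exact optimality.** RR is optimal for every loss without an odd cycle. This class is the largest possible among those closed under two natural operations (Theorem 9).
- **Metric losses.** The worst ratio over all metrics, priors and $\varepsilon$ lies between $1.463$ and $1.488$ (Theorem 10).

The last two results come from a reduction to facility location and use classical theorems about that problem. All our results concern the loss of the released label, which is the objective optimized in [8, 9]. For the excess risk of locally label-private convex optimization, see Chua et al. [4].

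## 2 Preliminaries

Labels lie in $[K]=\{1,\dots,K\}$ and outputs lie in a finite set $Z$. Throughout, $\varepsilon,\varepsilon'>0$ and
$$\lambda=e^\varepsilon-1,\qquad \lambda'=e^{\varepsilon'}-1.$$
A *randomizer* $q$ outputs $z$ with probability $q(z\mid y)$ on label $y$. It is *$\varepsilon$-DP* if $q(z\mid y)\le e^\varepsilon q(z\mid y')$ for all $y,y',z$. On a set of size $k$, the randomizer $\mathrm{RR}_\varepsilon$ maps $i$ to $j$ with probability $(1+\lambda\mathbf 1[i=j])/(k+\lambda)$.

**Definition 2.1 (RR-on-Bins [9]).** An *$\varepsilon$-RR-on-Bins* randomizer consists of a nonempty set $B\subseteq Z$ and a map $\phi:[K]\to B$. It outputs $\mathrm{RR}_\varepsilon(\phi(y))$, with RR run on $B$.

Our lower bounds apply to a seemingly larger class.

**Definition 2.2 (RR protocol).** An *$\varepsilon$-RR protocol* accesses the label $y$ only through a bounded number of queries. Query $t$ specifies a map $\phi_t:[K]\to[k_t]$ and a budget $\varepsilon_t$, and receives $\mathrm{RR}_{\varepsilon_t}(\phi_t(y))$. The queries and the final output may depend on earlier answers and on randomness independent of $y$. Every execution must satisfy $\sum_t\varepsilon_t\le\varepsilon$.

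RRWithPrior is a one-query protocol, whose map sends the labels outside the top $k$ to a random label in the top $k$. The definition also allows updating the prior and querying the same label again.

A *coupling* of $q$ is a random map $\chi:[K]\to Z$ such that $\chi(y)\sim q(\cdot\mid y)$ for every $y$. (The union and intersection events in (1) below also appear in work on Doeblin coefficients [16].)

**Lemma 1.** *The following are equivalent.*

*(a) The randomizer $q$ is implemented by an $\varepsilon$-RR protocol.*

*(b) Some coupling $\chi$ of $q$ satisfies*
$$\Pr[\exists y:\chi(y)=z]\le e^\varepsilon\Pr[\forall y:\chi(y)=z]\quad\text{for all }z\in Z.\tag{1}$$

*(c) The randomizer $q$ is a mixture of $\varepsilon$-RR-on-Bins randomizers.*

*Proof.* (a)⇒(b). Fix the protocol's own randomness, so that it becomes a finite tree. At a node with query $(\phi_t,k_t,\varepsilon_t)$, let $D=k_t+e^{\varepsilon_t}-1$. Draw a random map that equals $\phi_t$ with probability $(e^{\varepsilon_t}-1)/D$, and is otherwise a uniformly random constant map. Do this independently at all nodes, and use these maps to answer the queries for all labels. This gives a coupling.

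At a node, a fixed answer is given to some label with probability at most $e^{\varepsilon_t}/D$, and to all labels with probability at least $1/D$. Multiplying along the path to a leaf gives
$$\Pr[\text{some label reaches the leaf}]\le e^\varepsilon\Pr[\text{all labels reach the leaf}].$$
The events on the right are disjoint for different leaves. Summing over the leaves with output $z$, and then averaging over the protocol's randomness, proves (1).

(b)⇒(c). Let $c_z$ be the probability that $\chi$ is the constant $z$, and let $w_\phi=\Pr[\chi=\phi]$ for nonconstant $\phi$. Put $W_z=\sum_{\phi:\,z\in\operatorname{im}\phi}w_\phi$. Then (1) says that $W_z\le\lambda c_z$, and
$$q(z\mid y)=\sum_\phi\frac{w_\phi}{\lambda}\Big(\mathbf 1[z\in\operatorname{im}\phi]+\lambda\mathbf 1[\phi(y)=z]\Big)+\Big(c_z-\frac{W_z}{\lambda}\Big).$$
This is a nonnegative combination of RR-on-Bins randomizers, where the last term uses those with one bin. Summing over $z$ shows that the weights add up to one.

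(c)⇒(a). Sample a component of the mixture and run it. ∎

An *instance* consists of a prior $p$ on $[K]$ and a loss $\ell:[K]\times Z\to\mathbb R_{\ge0}$. The loss of $q$ is $\sum_{y,z}p_y\,q(z\mid y)\,\ell(y,z)$. Let $\mathrm{Opt}_\varepsilon$ be its minimum over $\varepsilon$-DP randomizers, and let $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon$ be its minimum over $\varepsilon$-RR protocols. Write $\bar\ell(z)=\sum_yp_y\ell(y,z)$. The loss is linear in $q$, so Lemma 1 gives
$$\mathrm{Opt}^{\mathrm{RR}}_\varepsilon=\min_{\emptyset\ne B\subseteq Z}\frac{\sum_{z\in B}\bar\ell(z)+\lambda\sum_yp_y\min_{z\in B}\ell(y,z)}{|B|+\lambda}.\tag{2}$$
In particular, splitting the budget among several RR queries never helps.

## 3 Randomized Response on Sampled Bins

Define
$$g(\varepsilon)=\sup_{0<\theta<1}\ \min_k\ \frac{k\theta}{1-(1+\lambda\theta)(1-\theta)^{k-1}},\qquad \varepsilon^*=\ln\big(1+\lambda g(\varepsilon)\big),$$
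where $k$ ranges over the positive integers that make the denominator positive. Our main result is the following.

**Theorem 2.** *For all $\varepsilon,\varepsilon'>0$, the following are equivalent.*

*(i) $\varepsilon'\ge\varepsilon^*$.*

*(ii) Every $\varepsilon$-DP randomizer, on any finite label and output sets, is implemented by an $\varepsilon'$-RR protocol.*

*(iii) Every instance satisfies $\mathrm{Opt}^{\mathrm{RR}}_{\varepsilon'}\le\mathrm{Opt}_\varepsilon$.*

*Moreover, $\max\{2,\varepsilon\}\le g(\varepsilon)\le\min\{\varepsilon+3,\ e^\varepsilon+1\}$. Hence $\varepsilon^*=2\varepsilon-O(\varepsilon^2)$ as $\varepsilon\to0$, and $\varepsilon^*=\varepsilon+\ln\varepsilon+O(1/\varepsilon)$ as $\varepsilon\to\infty$.*

The implication (ii)⇒(iii) is immediate. The next three subsections prove (i)⇒(ii), (iii)⇒(i), and the bounds on $g$.

### 3.1 Algorithm: RROnSamples

Let $q$ be $\varepsilon$-DP, and discard the outputs that it never produces. Put
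$$a_z=\min_yq(z\mid y),\qquad \mu(z)=\frac{a_z}{\sum_{z'}a_{z'}},\qquad s_y(z)=\frac{q(z\mid y)/a_z-1}{\lambda}\in[0,1].$$
The distribution $\mu$ is the *blanket* of $q$ [1]. Since each $q(\cdot\mid y)$ sums to one, the number $\theta=\sum_z\mu(z)s_y(z)$ does not depend on $y$, and
$$q(z\mid y)=\mu(z)\,\frac{1+\lambda s_y(z)}{1+\lambda\theta}.\tag{3}$$
We have $\theta<1$, because some $s_y(z)$ vanishes. If $\theta=0$, then $q$ ignores the label and needs no query. So assume $0<\theta<1$.

Define the distributions $h_y=\mu s_y/\theta$ and $\bar h_y=\mu(1-s_y)/(1-\theta)$. For $m\in[0,1]$, let $q_m(\cdot\mid y)=(1-m)h_y+m\bar h_y$. Then $q_{1-\theta}=\mu$, and (3) says that
$$q=q_{m^*},\qquad\text{where}\quad m^*=\frac{1-\theta}{1+\lambda\theta}.$$

> **Algorithm 1: RROnSamples**
>
> **Input:** A label $y\in[K]$.
>
> **Parameters:** An $\varepsilon$-DP randomizer $q$, a number $k$ of bins, a budget $\varepsilon'$.
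>
> 1. Publicly and independently draw $z_1,\dots,z_k\sim\mu$ and uniform $u_1,\dots,u_k\in[0,1]$.
> 2. Call $i\in[k]$ a *hit* for $y$ if $u_i<s_y(z_i)$. Let $\phi(y)$ be the first hit, or $1$ if there is none.
> 3. Let $j=\mathrm{RR}_{\varepsilon'}(\phi(y))$, and output $z_j$.

#### 3.1.1 Privacy and Output Distribution

Step 1 fixes the map $\phi$ without using the label. Thus RROnSamples is a one-query $\varepsilon'$-RR protocol, and the index $j$ is $\varepsilon'$-DP even given the public randomness.

**Lemma 3.** *RROnSamples implements $q_m$ with*
$$m=m_k(\lambda'):=\frac{k(1-\theta)+\lambda'(1-\theta)^k}{k+\lambda'}.$$

*Proof.* Fix $y$. The indices are hits independently, each with probability $\theta$. Given the set of hits, $z_i$ has law $h_y$ if $i$ is a hit and law $\bar h_y$ otherwise, and $j$ is independent of $z_1,\dots,z_k$. It remains to compute the probability that $j$ is not a hit.

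With probability $k/(k+\lambda')$, RR returns a uniform index, which fails to be a hit with probability $1-\theta$. Otherwise it returns $\phi(y)$, which fails to be a hit with probability $(1-\theta)^k$. ∎

*Proof of Theorem 2, (i)⇒(ii).* Let $G=\lambda'/\lambda$. Clearing denominators shows that
$$m_k(\lambda')\le m^*\iff k\theta+G\,(1+\lambda\theta)(1-\theta)^{k-1}\le G.\tag{4}$$
If $G\ge g(\varepsilon)$, then some $k$ satisfies (4), so $m_k(\lambda')\le m^*\le1-\theta$. Since $q_m$ is affine in $m$, the target $q_{m^*}$ is a mixture of RROnSamples and the label-independent randomizer $q_{1-\theta}=\mu$. ∎

### 3.2 Optimality of RROnSamples

We now give an instance on which no choice of bins does asymptotically better than sampling them. Fix $\theta\in(0,1)$ and a large integer $M$, and let $d=\lceil\theta M\rceil$. In the *set instance*:

- the outputs are the elements of $[M]$;
- the label is a uniformly random $d$-element subset $y\subseteq[M]$;
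- the loss is $\ell(y,z)=\mathbf 1[z\notin y]$.

**Lemma 4.** *On the set instance, as $M\to\infty$,*
$$\limsup\mathrm{Opt}_\varepsilon\le m^*\qquad\text{and}\qquad\mathrm{Opt}^{\mathrm{RR}}_{\varepsilon'}\to\inf_{k\ge1}m_k(\lambda').$$

*Proof.* The randomizer
$$q(z\mid y)=\frac{1+\lambda\mathbf 1[z\in y]}{M+\lambda d}\tag{5}$$
is $\varepsilon$-DP, and its loss is $(M-d)/(M+\lambda d)\to m^*$.

A fixed set of $k$ outputs is disjoint from $y$ with probability $\pi_k=\binom{M-k}{d}/\binom Md$. By (2),
$$\mathrm{Opt}^{\mathrm{RR}}_{\varepsilon'}=\min_{1\le k\le M}\frac{k(1-d/M)+\lambda'\pi_k}{k+\lambda'}.$$
For each fixed $k$ we have $\pi_k\to(1-\theta)^k$. Since $0\le\pi_k\le(1-\theta)^k$ for all $k$, this convergence is uniform in $k$. The second claim follows. ∎

*Proof of Theorem 2, (iii)⇒(i).* Suppose $\lambda'/\lambda<g(\varepsilon)$. Then there is a $\theta$ for which (4) fails for every $k$, so $m_k(\lambda')>m^*$ for every $k$. Also $m_k(\lambda')\to1-\theta>m^*$ as $k\to\infty$. Hence $\inf_km_k(\lambda')>m^*$. By Lemma 4, the set instance violates (iii) for large $M$. ∎

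### 3.3 The Size of the Overhead

We complete the proof of Theorem 2 by establishing the four bounds on $g$.

**The bound $g\ge2$.** The value $k=1$ is never admissible, and every admissible $k\ge2$ gives a ratio of at least $2\theta$. Let $\theta\to1$.

**The bound $g\ge\varepsilon$.** We may assume $\varepsilon>2$. Take $\theta=1/\varepsilon$, so that $\varepsilon(1+\lambda\theta)\ge e^\varepsilon$ and $1-\theta\ge e^{-1/(\varepsilon-1)}$. For any $k$, put $x=\varepsilon-(k-1)/(\varepsilon-1)$. Then $k\theta=\theta+(1-\theta)(\varepsilon-x)$ and $e^x\ge(1-\theta)(1+x)$. Therefore
$$k\theta+\varepsilon(1+\lambda\theta)(1-\theta)^{k-1}\ge k\theta+e^x\ge\theta+(1-\theta)(\varepsilon+1)=\varepsilon.$$
So every admissible $k$ gives a ratio of at least $\varepsilon$.

**The bound $g\le\varepsilon+3$.** Let $G=\varepsilon+3$. Using $G\le3e^\varepsilon$ and $-\ln(1-\theta)\ge\theta+\theta^2/2$, we get
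$$G(1+\lambda\theta)=G\theta e^\varepsilon+G(1-\theta)\le e^\varepsilon(3+\varepsilon\theta)\le3e^{\varepsilon(1+\theta/3)}\le3(1-\theta)^{-\varepsilon/\theta}.$$
For $k=\lceil\varepsilon/\theta\rceil+2$, it follows that
$$k\theta+G(1+\lambda\theta)(1-\theta)^{k-1}\le(\varepsilon+3\theta)+3(1-\theta)=G.\tag{6}$$

**The bound $g\le e^\varepsilon+1$.** This says that $\varepsilon^*\le2\varepsilon$. We use an exponential race, in the spirit of [14, 17]. Let $E_z$ be independent standard exponential variables, and let $\chi(y)=\arg\min_zE_z/q(z\mid y)$. This is a coupling of $q$.

If some label picks $z$, then $E_z/(e^\varepsilon a_z)\le E_{z'}/a_{z'}$ for all $z'\ne z$. This event has probability at most $e^\varepsilon\mu(z)$. All labels pick $z$ if $E_z/a_z<E_{z'}/(e^\varepsilon a_{z'})$ for all $z'\ne z$. This event has probability at least $e^{-\varepsilon}\mu(z)$. By Lemma 1, statement (ii) holds with $\varepsilon'=2\varepsilon$, and hence so does (i). ∎

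The simulation needs only a few bins, whatever the sizes of the label and output sets.

**Corollary 5.** *Every $\varepsilon$-DP randomizer on finite sets can be reproduced exactly from shared randomness and one RR query, with budget $\varepsilon+\ln(\varepsilon+3)$ and at most $2e^\varepsilon+1$ bins.*

*Proof.* This budget gives $\lambda'/\lambda\ge\varepsilon+3$, so it suffices to satisfy (4) with $G=\varepsilon+3$. Let $\theta_0=\varepsilon/(2\lambda)$ and $k_0=\lceil2\lambda\rceil+2\le2e^\varepsilon+1$. For $\theta\ge\theta_0$, the choice in (6) has $k\le k_0$.

For $\theta<\theta_0$, take $k=k_0$. The second derivative of $(1+\lambda\theta)(1-\theta)^{k-1}$ in $\theta$ is
$$(k-1)(1-\theta)^{k-3}\big[(k-2)(1+\lambda\theta)-2\lambda(1-\theta)\big]\ge0.$$
The inequality on the right of (4) holds at $\theta=0$, and it holds at $\theta_0$ by (6). By convexity it holds in between. ∎

## 4 Applications of RROnSamples: Equal Budgets and Few Labels

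We first compare RR with the optimal randomizer at the same budget. For a loss with values in $[0,1]$, we call one minus the loss the *accuracy*.

**Theorem 6.**

*(a) Every instance satisfies $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon\le(\varepsilon+3)\,\mathrm{Opt}_\varepsilon$. For large $\varepsilon$, some set instance has $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon\ge(\varepsilon-O(\ln\varepsilon))\,\mathrm{Opt}_\varepsilon$.*

*(b) Every instance with losses in $[0,1]$ satisfies $1-\mathrm{Opt}^{\mathrm{RR}}_\varepsilon\ge(1-1/e)(1-\mathrm{Opt}_\varepsilon)$. As $\varepsilon\to\infty$, set instances attain the factor $1-1/e+o(1)$.*

*Proof.* (a) By Theorem 2 and (2), some RR-on-Bins randomizer with $\lambda'=(\varepsilon+3)\lambda$ has loss at most $\mathrm{Opt}_\varepsilon$. Replacing $\lambda'$ by $\lambda$ multiplies each of its probabilities by at most $\varepsilon+3$.

For the lower bound, take $\theta=1/\varepsilon$ and $k_0=(\varepsilon-1)(\varepsilon-2\ln\varepsilon)$. Then
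$$\frac{m_k(\lambda)}{m^*}=(1+\lambda\theta)\frac{k+\lambda(1-\theta)^{k-1}}{k+\lambda}\ge\frac{e^\varepsilon}{\varepsilon}\max\Big\{(1-\theta)^{k-1},\ \frac{k}{k+\lambda}\Big\}.$$
For $k\le k_0$ we have $(1-\theta)^{k-1}\ge\varepsilon^2e^{-\varepsilon}$, so the ratio is at least $\varepsilon$. For $k>k_0$ it is at least $e^\varepsilon k_0/(\varepsilon(k_0+\lambda))=\varepsilon-O(\ln\varepsilon)$. Now apply Lemma 4.

(b) Decompose an optimal $q$ as in Section 3.1. Then
$$1-m_k(\lambda)=\frac{k\theta+\lambda(1-(1-\theta)^k)}{k+\lambda},\qquad 1-m^*=\frac{1+\lambda}{1/\theta+\lambda}.$$
Write $1/\theta=n+f$, with $n$ an integer and $0\le f<1$. Let $k$ equal $n+1$ with probability $f$ and $n$ otherwise. Then $\mathbb Ek=1/\theta$ and $\mathbb E(1-\theta)^k=(1-\theta)^n(1-f\theta)\le1/e$. Averaging the numerator and denominator separately shows that some $k$ satisfies $1-m_k(\lambda)\ge(1-1/e)(1-m^*)$.

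If $m_k(\lambda)\le m^*$, then $q$ is itself implemented by an $\varepsilon$-RR protocol. Otherwise $q_{m_k(\lambda)}\ge(1-1/e)\,q$ entrywise. The claim follows in both cases.

For tightness, let $c=e-2$, $\theta=c/\lambda$ and $L=-\ln(1-\theta)\ge\theta$. The tangent bound $1-e^{-t}\le(t+c)/e$ gives
$$1-(1-\theta)^k\le\frac{kL+c}{e}\le\frac{L(k+\lambda)}{e}.$$
So every $k$ has $1-m_k(\lambda)\le\theta+\lambda L/e$, which tends to $c/e$ as $\varepsilon\to\infty$. Meanwhile $1-m^*\to c/(e-1)$. Lemma 4 finishes the proof. ∎

The set instance has many labels, and a large overhead requires this. Let $g_K(\varepsilon)$ be the infimum of the ratios $\lambda'/\lambda$ for which $\mathrm{Opt}^{\mathrm{RR}}_{\varepsilon'}\le\mathrm{Opt}_\varepsilon$ on all instances with $K$ labels.

**Theorem 7.** *Let $t=\min\{\varepsilon,\ln K\}$. Then $g_K(\varepsilon)\le t+3$, and $g_K(\varepsilon)\ge t-O(\ln t)$ as $t\to\infty$.*

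The proof is in Section A.1. The factors $1-1/e$ and $\ln K$ are familiar from maximum coverage [5] and set cover [15], and our arguments adapt the usual rounding and gap constructions for those problems.

## 5 When Randomized Response Remains Optimal

Expression (2) resembles facility location: each bin has a price, and each label is served by its best bin. Given opening costs $f_z\ge0$, define the *cost* of a nonempty set $B\subseteq Z$ as
$$\sum_{z\in B}f_z+\sum_yp_y\min_{z\in B}\ell(y,z).$$
A *fractional solution* consists of numbers $b_z\ge x_{yz}\ge0$ with $\sum_zx_{yz}=1$ for each $y$. Its cost is $\sum_zf_zb_z+\sum_{y,z}p_yx_{yz}\ell(y,z)$.

**Lemma 8.** *Let $\rho\ge1$. Suppose that for all opening costs, some set costs at most $\rho$ times the fractional optimum. Then $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon\le\rho\,\mathrm{Opt}_\varepsilon$ for every $\varepsilon$.*

*Proof.* Let $q$ attain $v=\mathrm{Opt}_\varepsilon$. As before, we may assume $\theta>0$. Constant randomizers are $\varepsilon$-DP, so the costs $f_z=(\bar\ell(z)-v)/\lambda$ are nonnegative.

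Put $b_z=\mu(z)/\theta$ and $x_{yz}=h_y(z)$. This is a fractional solution, and (3) reads
$$q(z\mid y)=\frac{b_z+\lambda x_{yz}}{\sum_{z'}b_{z'}+\lambda}.$$
Since $q$ has loss $v$, the fractional cost is exactly $v$. Choose $B$ of cost at most $\rho v$. The ratio in (2) is then at most $(|B|v+\lambda\rho v)/(|B|+\lambda)\le\rho v$. ∎

**Definition 5.1 (Odd cycle).** An *odd cycle* of a loss consists of distinct outputs $z_1,\dots,z_r$ and labels $y_1,\dots,y_r$, with $r\ge3$ odd, such that
$$\max\{\ell(y_i,z_i),\ \ell(y_i,z_{i+1})\}<\ell(y_i,z_j)\quad\text{whenever }j\notin\{i,i+1\}.$$
Indices are taken modulo $r$.

Consider two operations on a loss: deleting outputs, and applying a nondecreasing function to $\ell(y,\cdot)$ for a label $y$. Neither can create an odd cycle.

**Theorem 9.**

*(a) If $\ell$ has no odd cycle, then $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon=\mathrm{Opt}_\varepsilon$ for every prior and every $\varepsilon$.*

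*(b) If $\ell$ has an odd cycle, then the two operations produce a loss for which, under some prior, $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon>\mathrm{Opt}_\varepsilon$ for every $\varepsilon$.*

We use the following theorem [3, 7]. If a 0–1 matrix $A$ has no square submatrix of odd order with exactly two ones in each row and column, then all vertices of $\{w\ge0:Aw\ge\mathbf 1\}$ are integral. Such matrices are called *balanced*. Tamir [18] applied them to location problems on trees.

*Proof.* (a) We verify the hypothesis of Lemma 8 with $\rho=1$. For each $y$, let $c_{y,1}<\dots<c_{y,n_y}$ be the values of $\ell(y,\cdot)$, and let $S_{y,j}=\{z:\ell(y,z)\le c_{y,j}\}$. Consider the linear program
$$\begin{aligned}\min_{b,t\ge0}\quad&\sum_zf_zb_z+\sum_yp_y\Big(c_{y,1}+\sum_{j<n_y}(c_{y,j+1}-c_{y,j})\,t_{y,j}\Big)\\ \text{s.t.}\quad&t_{y,j}+\sum_{z\in S_{y,j}}b_z\ge1\quad(j<n_y),\qquad\sum_zb_z\ge1.\end{aligned}$$
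A fractional solution gives a feasible point of the same cost, by setting $t_{y,j}=\sum_{z\notin S_{y,j}}x_{yz}$. Conversely, an integral feasible point gives a set $B=\{z:b_z\ge1\}$ of no larger cost. It therefore suffices to show that the constraint matrix is balanced.

A forbidden submatrix cannot use a $t$-column, since each such column contains a single one. Its ones split into disjoint cycles, one of which has an odd number $r\ge3$ of columns. Each row of that cycle is a sublevel set containing exactly two consecutive outputs among these $r$. This is an odd cycle of $\ell$, a contradiction.

(b) Keep only $z_1,\dots,z_r$. The labels $y_i$ are distinct, since they prefer different pairs. Threshold the loss of $y_i$ so that it is $0$ on $\{z_i,z_{i+1}\}$ and $1$ elsewhere, and take the uniform prior on these labels.

By (2), RR with $k$ bins has accuracy at most
$$F(k)=\frac{2k/r+\lambda\min\{1,2k/r\}}{k+\lambda}.$$
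The function $F$ strictly increases on $[0,r/2]$ and strictly decreases afterwards. The randomizer (5), with $M=r$ and $d=2$, has accuracy $F(r/2)$. Since $r/2$ is not an integer, it beats every RR protocol. ∎

With $r=3$, part (b) shows that RR can fail to be optimal with only three labels. Part (a) applies in the following cases.

**The 0–1 loss.** No label strictly prefers two outputs to a third. This recovers the optimality of RR in [8].

**Outputs on a line.** Suppose every sublevel set is an interval. Consecutive outputs of a cycle would then be neighbors in the sorted order of $z_1,\dots,z_r$, which is impossible because a path contains no cycle. For finite output sets, this recovers the optimality result of [9].

**Hierarchical labels.** Suppose labels and outputs are vertices of a weighted tree, and each label's loss is nondecreasing in the tree distance. Then there is no odd cycle (see [18] and Section A.2), so RR is optimal for every prior.

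For general metrics, the factor in Theorem 6(a) drops to a constant.

**Theorem 10.** *Suppose the labels and outputs are two subsets of a metric space, and the loss is the distance. Then $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon\le1.488\,\mathrm{Opt}_\varepsilon$ for every prior and $\varepsilon$. For every sufficiently large $\varepsilon$, some such instance has $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon\ge1.463\,\mathrm{Opt}_\varepsilon$.*

The proof, in Section A.3, transfers the bounds of Li [12] and of Guha and Khuller [10].

## 6 Conclusions and Future Directions

We determined how far the optimality of RRWithPrior extends. RR on suitable bins is exactly optimal for losses without odd cycles. It matches every $\varepsilon$-DP randomizer for all losses at budget $\varepsilon^*$, and at no smaller budget. Our lower bounds concern the released label, and do not imply the same gaps in the test accuracy of a trained model. They also charge a protocol the sum of its query budgets, so they do not cover constructions whose privacy relies on finer accounting.

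Several questions remain. What is the worst ratio for the squared Euclidean loss in a fixed dimension? What is the exact value of $g_K(\varepsilon)$ for small $K$? Is there an analogue of condition (1), and of the threshold $\varepsilon^*$, for approximate DP?

# Supplementary Material

## A Missing Proofs

### A.1 Proof of Theorem 7

**Upper bound.** By Theorem 2, it suffices to show that $g_K(\varepsilon)\le1+\ln K$. Decompose an $\varepsilon$-DP randomizer $q$ as in Section 3.1, and draw an infinite sequence $(z_i,u_i)$ as in Algorithm 1. Let $\psi(y)$ be the output at the first hit for $y$, so that $\psi(y)\sim h_y$.

Index $i$ can be used only if some label has no hit before $i$, and this event is independent of $z_i$. Hence
$$\Pr[z\in\operatorname{im}\psi]\le\mu(z)\sum_{j\ge0}\min\{1,K(1-\theta)^j\}.$$
Let $L=-\ln(1-\theta)\ge\theta$, and write $\lceil(\ln K)/L\rceil=(\ln K)/L+f$ with $0\le f<1$. Since $(1-\theta)^f\le1-f\theta$, the sum equals
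$$\frac{\ln K}{L}+f+\frac{(1-\theta)^f}{\theta}\le\frac{1+\ln K}{\theta}.$$

With probability $1/(1+\lambda\theta)$, let $\chi$ be a constant drawn from $\mu$. Otherwise let $\chi=\psi$. By (3), $\chi$ is a coupling of $q$. It satisfies
$$\Pr[\exists y:\chi(y)=z]\le\mu(z)\frac{1+\lambda(1+\ln K)}{1+\lambda\theta},\qquad\Pr[\forall y:\chi(y)=z]\ge\frac{\mu(z)}{1+\lambda\theta}.$$
Lemma 1 now applies with $\lambda'=\lambda(1+\ln K)$.

**Lower bound.** Let $r=\lfloor t\rfloor$ be large, and put $M=r^3$, $d=r^2$ and $k_0=(r-2)(r-4\ln r)$. Assign to each of the $K$ labels an independent uniform $d$-element subset of $[M]$. Use the uniform prior and the loss of the set instance.

For $k\le k_0$,
$$\pi_k=\prod_{i=0}^{k-1}\Big(1-\frac{d}{M-i}\Big)\ge\Big(1-\frac1{r-1}\Big)^k\ge e^{-k/(r-2)}\ge r^4e^{-r}.$$
Since $K\ge e^r$, Chernoff bounds show that the following both hold, except with probability at most $2^{r^3}e^{-r^4/8}+r^3e^{-K/(3r)}<1$.

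- Every set of at most $k_0$ outputs is disjoint from at least an $r^4e^{-r}/2$ fraction of the labels.
- Every output belongs to at most a $2/r$ fraction of the labels.

Fix such an instance. The randomizer (5) gives $\mathrm{Opt}_\varepsilon\le re^{-\varepsilon}$. RR with at most $k_0$ bins has loss at least $r^4e^{-r}/2>re^{-\varepsilon}$, whatever its budget. With more bins, (2) shows that its loss is at least $(1-2/r)k_0/(k_0+\lambda')$. Therefore $\mathrm{Opt}^{\mathrm{RR}}_{\varepsilon'}\le\mathrm{Opt}_\varepsilon$ forces
$$\frac{\lambda'}{\lambda}\ge\lambda'e^{-\varepsilon}\ge\frac{k_0}{r}\Big(1-\frac2r-re^{-\varepsilon}\Big)=t-O(\ln t).\qquad∎$$

### A.2 Tree Distances Have No Odd Cycle

Suppose the tree distance $\delta$ has an odd cycle. Root the tree, and number the cycle so that $z_1$ is farthest from the root. Let $a$ be the lowest common ancestor of $y_1$ and $z_1$, and let $T$ be the subtree rooted at $a$.

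Any $z_j\in T$ satisfies $\delta(a,z_j)\le\delta(a,z_1)$, and hence $\delta(y_1,z_j)\le\delta(y_1,z_1)$. So $z_r\notin T$, and the paths from $y_1$ and from $z_1$ to $z_r$ pass through $a$.

We claim that $\delta(a,z_2)<\delta(a,z_r)$. If $z_2\notin T$, this follows from $\delta(y_1,z_2)<\delta(y_1,z_r)$. If $z_2\in T$, it follows from $\delta(a,z_2)\le\delta(a,z_1)$ and $\delta(y_1,z_1)<\delta(y_1,z_r)$. Consequently,
$$\delta(z_1,z_2)\le\delta(z_1,a)+\delta(a,z_2)<\delta(z_1,z_r).$$
The same argument with $y_r$ in place of $y_1$ gives the reverse inequality, a contradiction. ∎

### A.3 Proof of Theorem 10

**Upper bound.** Li's algorithm [12] shows that every metric facility location instance, with arbitrary nonnegative opening costs, has a set whose cost is at most $1.488$ times the fractional optimum. Client weights $p_y$ are covered by replicating clients and taking limits. Apply Lemma 8.

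**Lower bound.** We adapt the construction of Guha and Khuller [10]. Start from the set instance, with $\theta=d/M$. A set is at distance $1$ from its own elements and $3$ from the other elements. Two distinct sets are at distance $2$, as are two distinct elements.

Let $\gamma=0.463$. Add a point $*$, which is both a label and an output, at distance $D=\gamma\theta\lambda$ from all other points. For large $\lambda$ this is a metric. The prior puts mass $1/2$ on $*$ and spreads the rest uniformly over the sets. Every output then has $\bar\ell(z)=D/2+O(1)$.

Fix $M$ and $d$, and let $\lambda\to\infty$. Take $b_*=x_{**}=1$. For elements $z$ and sets $y$, take $b_z=1/d$ and $x_{yz}=\mathbf 1[z\in y]/d$, and set the remaining entries of $x$ to zero. The randomizer proportional to $b_z+\lambda x_{yz}$ is $\varepsilon$-DP, and its loss tends to $(1+\gamma+\gamma\theta)/2$.

An RR-on-Bins randomizer has loss at least $D/2\to\infty$ unless its bins include $*$ and some number $k\ge1$ of elements. In that case its best loss tends to $(1+\gamma\theta(k+1)+2\pi_k)/2$, by (2).

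Now let $M\to\infty$ with $\theta$ fixed, and then let $\theta\to0$. The resulting lower bound on $\mathrm{Opt}^{\mathrm{RR}}_\varepsilon/\mathrm{Opt}_\varepsilon$ tends to
$$\min_{s\ge0}\frac{1+\gamma s+2e^{-s}}{1+\gamma}=1+\frac{\gamma\ln(2/\gamma)}{1+\gamma}>1.463.$$
So some fixed $M$ and $d$ give a ratio of at least $1.463$ for all sufficiently large $\varepsilon$. ∎
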